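\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title{On Sums of Unimodal Variables\\ and Normal Variance-Mean Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sum of independent unimodal random variables need not be unimodal. We show that the distributions which stay unimodal when any independent gamma variable is added or subtracted form a class closed under convolution. It is the largest convolution-closed class of unimodal distributions containing the generalized hyperbolic family, and it includes all log-concave and all self-decomposable distributions. We characterize it by fractional integrals and prove that it is preserved by normal variance-mean mixing. We also obtain a converse to Yamazato's theorem and a discrete analogue.
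\end{abstract}

\section{Introduction}
A normal variance-mean mixture (Barndorff-Nielsen, Kent and S{\o}rensen 1982) is generated by
\begin{equation}
\label{mix}
Y=\mu+\beta X+\sigma\sqrt{X}Z,
\end{equation}
where $X\geq 0$ is independent of $Z\sim{\rm N}(0,1)$, $\mu,\beta\in\mathbf{R}$ and $\sigma>0$. A generalized inverse Gaussian $X$ gives the generalized hyperbolic (GH) family, which includes the variance gamma distributions. Yu (2011) proved that $Y$ is unimodal when $X$ has a unimodal density. Here a distribution is unimodal if its distribution function is convex to the left of some point and concave to the right. Throughout, ``increasing'' and ``decreasing'' are meant in the weak sense.

In applications such variables are added together, for example as factors in a portfolio or as signal and noise. Unimodality does not survive addition in general. The contrary was once asserted by Lapin and used in the book of Gnedenko and Kolmogorov. Chung (1953) found the error, and Sato (1993) showed that a convolution of two unimodal distributions can have any number of modes. The classical positive results concern three convolution-closed classes.
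\begin{itemize}
\item Symmetric unimodal distributions are closed under convolution (Wintner 1938).
\item The convolution of a log-concave density with any unimodal distribution is unimodal (Ibragimov 1956).
\item Self-decomposable distributions are unimodal (Yamazato 1978). These are the infinitely divisible distributions with L\'{e}vy measure $\ell(x)\dd x/|x|$, where $\ell$ increases on $(-\infty,0)$ and decreases on $(0,\infty)$. They include the gamma distributions and the GH family (Halgreen 1979; Sato 2001).
\end{itemize}
See Dharmadhikari and Joag-dev (1988) for a survey. We ask how large a convolution-closed class of unimodal distributions can be if it is to contain the GH family. It turns out that there is a largest such class.

Let $\U$ be the set of distributions of those real random variables $X$ for which
\begin{quote}
$X+G$ and $X-G$ are unimodal for every gamma variable $G$ (of any shape and scale) independent of $X$.
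\end{quote}
We also write $X\in\U$. Unimodality passes to weak limits, so $\U$ consists of unimodal distributions and is closed under weak limits and affine maps. By the theorems of Ibragimov and Yamazato, it contains the log-concave and the self-decomposable distributions.

Our main result says that two distributions which separately pass this test have a unimodal convolution, which passes the test again. Write $\check P$ for the reflection of a distribution or function $P$, and let
$$k_a(x)=x^{a-1}1_{(0,\infty)}(x)/\Gamma(a),\quad a>0,$$
with $k_0$ the unit mass at zero. Then $k_a*P$ is the fractional integral of $P$ of order $a$.

\begin{theorem}
\label{thm1}
The class $\U$ is closed under convolution. Moreover, the following are equivalent for a distribution $P$ on $\mathbf{R}$.
\begin{itemize}
\item[i] $P\in\U$.
\item[ii] The functions $k_a*P$ and $k_a*\check P$ are unimodal for all $0<a<1$.
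\item[iii] $P*Q$ is unimodal for every GH distribution $Q$.
\item[iv] $P*Q$ is unimodal for every $Q\in\U$.
\end{itemize}
Hence $\U$ is the largest convolution-closed class of unimodal distributions that contains the GH family.
\end{theorem}

Theorem~\ref{thm1} can also be read as a statement about location mixtures. By Ibragimov's theorem, any unimodal mixing distribution gives unimodal mixtures of normals with a common variance. With GH kernels, or with arbitrary self-decomposable kernels, the exact requirement is (ii). This is a real restriction. For the density proportional to $1_{(0,1)}+1_{(0,2)}$ and $a$ close to one, $k_a*P$ decreases just to the right of $1$ and increases just to the left of $2$.

Theorem~\ref{thm2} gives further closure properties and identifies the L\'{e}vy processes that stay in $\U$.

\begin{theorem}
\label{thm2}
\mbox{}
\begin{itemize}
\item[i] Let $X\geq 0$. Then $Y$ in (\ref{mix}) belongs to $\U$ for all $\mu,\beta,\sigma$ iff $X\in\U$.
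\item[ii] If $X\in\U$, and $R>0$ is independent of $X$ with $\log R$ having a log-concave density, then $RX\in\U$.
\item[iii] A real L\'{e}vy process $(L_t)$ satisfies $L_t\in\U$ for all $t>0$ iff $L_1$ is self-decomposable.
\end{itemize}
\end{theorem}

Part (i) is a form of Yu's theorem that is stable under summation. Part (ii) is the counterpart for $\U$ of the multiplicative strong unimodality theorem of Cuculescu and Theodorescu (1998). It shows, for example, that $\U$ contains the beta$(1/2,1)$ distribution, which is not the convolution of a log-concave and a self-decomposable distribution.

Part (iii) is a converse to Yamazato's theorem: self-decomposability is necessary for a L\'{e}vy process to remain unimodal at all times under all GH noise. Kwa\'{s}nicki and Simon (2022) obtained a converse of similar form for bell-shaped distributions, where the answer is the class of extended generalized gamma convolutions. Parts (i) and (iii) together also recover the theorem of Sato (2001) that (\ref{mix}) preserves self-decomposability.

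The two theorems immediately yield the following.

\begin{corollary}
\label{coro1}
\mbox{}
\begin{itemize}
\item[i] Any linear combination of independent normal variance-mean mixtures with mixing distributions in $\U$ is unimodal.
\item[ii] Let $X_n=R_nX_{n-1}+B_n$, where $X_0,R_1,B_1,R_2,B_2,\ldots$ are independent, $X_0$ and the $B_n$ belong to $\U$, and each $\log R_n$ has a log-concave density. Then every $X_n$ is unimodal, and so is any limiting distribution.
\end{itemize}
\end{corollary}

In practice, a model assembled from members of $\U$ by these operations cannot produce a second mode, whatever the skewness and tail weight of its components.

As in Yu (2011), our proofs count sign changes in the manner of Karlin (1968). However, $k_a(x-y)$ is not totally positive for $a<1$. We replace total positivity by a representation of members of $\U$ through alternating fractional integration and truncation. The form of Theorem~\ref{thm1}, in which a small test family determines a convolution-closed class, was suggested by the work of Ruscheweyh and Sheil-Small (1973) on the P\'{o}lya--Schoenberg conjecture, although their results are not used. Section~2 states the discrete version, and Section~3 contains the proofs.

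\section{Discrete Analogues}
On the integers, the role of $k_a$ is played by the sequence $\kappa_a$ that vanishes for $n<0$ and satisfies
$$\sum_{n\geq 0}\kappa_a(n)z^n=(1-z)^{-a}.$$

\begin{theorem}
\label{thm3}
Let $p_1,p_2$ be probability mass functions on $\mathbf{Z}$. Suppose $\kappa_a*p_i$ and $\kappa_a*\check p_i$ are unimodal for $i=1,2$ and all $0<a<1$. Then $p_1*p_2$ is unimodal.
\end{theorem}

The hypothesis holds for any distribution that stays unimodal when arbitrary independent negative binomial variables are added or subtracted. In particular it holds for log-concave mass functions (Keilson and Gerber 1971). The basic argument is carried out on the nonnegative integers, where all convolutions are finite sums. We then pass to the real line through Poisson mixtures, whose preservation of unimodality goes back to Holgate (1970).

\section{Derivation of Main Results}
We say that a function, sequence or Schwartz distribution $h$ has property $D$ if it is nonnegative to the left of some point and nonpositive to the right of it; the point may be $\pm\infty$. Unimodality means that the derivative, or the first difference, has property $D$. We write $h^{\pm}=\max(\pm h,0)$ and use the following facts.
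\begin{itemize}
\item[(a)] Property $D$ passes to pointwise and distributional limits.
\item[(b)] Integration against a kernel that is totally positive of order two (TP$_2$) preserves property $D$ (Karlin 1968, Chapter 5).
\item[(c)] If $h$ has property $D$, $\int h\geq 0$, and $w$ is positive and decreasing, then $\int hw\geq(\inf w)\int h$. The same holds for sums.
\item[(d)] If $h^+$ decreases on $[M,\infty)$ and $h^-$ increases on $(-\infty,M]$, then $h$ has property $D$.
\end{itemize}
For (c), compare $w$ with its value at the sign change. For (d), consider the sign of $h(M)$.

We begin with sequences on $\{0,1,\ldots\}$, taken to be zero at negative indices. Let $\delta_t$ be the unit mass at $t$. For $a\in\mathbf{R}$ put $K_au=\kappa_a*u$, so that $K_aK_b=K_{a+b}$ and $\nabla\equiv K_{-1}$ is the backward difference. Let $T_yu(n)=u(n)1_{\{n\leq y\}}$. A {\it chain of order} $a\geq 0$ is an operator
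$$W=T_{y_J}K_\epsilon\cdots T_{y_1}K_\epsilon,\qquad J\epsilon=a,\quad y_j\in\{-1,0,\ldots,\infty\}.$$
With it we associate the chains
$$W_j=T_{y_j}K_\epsilon\cdots T_{y_1}K_\epsilon,\qquad V_j=T_{y_J+1}K_\epsilon\cdots T_{y_{j+1}+1}K_\epsilon,$$
where $W_0$ and $V_J$ are the identity. Below, terms involving the index $y_j+1$ are omitted when $y_j=\infty$.

\begin{lemma}
\label{lem1}
Let $W$ be a chain of order $a$ and $g=W\delta_t$. Then
\begin{equation}
\label{scale}
(n-t)g(n)-(n-t-1+a)g(n-1)=-\sum_{j=1}^Jc_j(t)v_j(n),
\end{equation}
where $c_j(t)\geq 0$ and $v_j=V_j\delta_{y_j+1}$.
\end{lemma}

\begin{proof}
Denote the left side by $E_ag(n)$. On generating functions $E_a$ acts as $(1-z)^{1-a}(z\frac{\rm d}{{\rm d}z}-t)(1-z)^a$. Hence $E_{a+\epsilon}K_\epsilon=K_\epsilon E_a$ and $E_0\delta_t=0$. Directly from the definition,
$$E_aT_yu=T_{y+1}E_au-(y+1-t)u(y+1)\delta_{y+1}.$$
It follows that
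$$E_{j\epsilon}W_j\delta_t=T_{y_j+1}K_\epsilon E_{(j-1)\epsilon}W_{j-1}\delta_t-c_j(t)\delta_{y_j+1},$$
where $c_j(t)=(y_j+1-t)(K_\epsilon W_{j-1}\delta_t)(y_j+1)$. This coefficient is nonnegative because $K_\epsilon W_{j-1}\delta_t$ is nonnegative and vanishes below $t$. Iteration gives (\ref{scale}).
\end{proof}

\begin{lemma}
\label{lem2}
Suppose the sequences $\Psi_a$, $0\leq a\leq\theta$, have property $D$ and satisfy $\Psi_{a+\epsilon}\geq K_\epsilon\Psi_a$ whenever $0\leq a<a+\epsilon\leq\theta$. Then there is a pointwise limit $w$ of sequences $W\Psi_0^+$, each $W$ being a chain of order $\theta$, such that
$$K_\theta\Psi_0\leq w\leq\Psi_\theta^+.$$
\end{lemma}

\begin{proof}
Take $\epsilon=\theta/J$ and $y_j=\sup\{n:\Psi_{j\epsilon}(n)>0\}$ for $0\leq j\leq J$, with $\sup\emptyset=-1$. By property $D$, $\Psi_{j\epsilon}^+=T_{y_j}\Psi_{j\epsilon}$. We claim that
\begin{equation}
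\label{sand}
K_{j\epsilon}\Psi_0\leq W_j\Psi_0^+\leq T_{y_j}K_\epsilon\Psi_{j\epsilon}^+.
\end{equation}
For $j=0$ this holds since $\kappa_\epsilon\geq\delta_0$. Assume it for some $j<J$. The right side of (\ref{sand}) equals $T_{y_j}K_\epsilon\Psi_{j\epsilon}$, which is at most $\Psi_{(j+1)\epsilon}^+$. Applying $T_{y_{j+1}}K_\epsilon$ therefore gives the next upper bound, and also the next lower bound for $n\leq y_{j+1}$. For $n>y_{j+1}$ we have $K_{(j+1)\epsilon}\Psi_0(n)\leq\Psi_{(j+1)\epsilon}(n)\leq 0$. This proves (\ref{sand}). Now set $j=J$ and let $J\to\infty$ along a pointwise convergent subsequence.
\end{proof}

For $0\leq\theta\leq 1$, let $\N_\theta$ be the set of sequences $\nu$ such that $K_a\nu$ has property $D$ for all $0\leq a\leq\theta$. The next lemma is our substitute for total positivity.

\begin{lemma}
\label{lem3}
\mbox{}
\begin{itemize}
\item[i] If $\nu\in\N_\theta$, then $\nu-T_y\nu\in\N_\theta$ for every $y$.
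\item[ii] Let $\nu\in\N_1$, let $W$ be a chain of order at most one, and fix $n$. Then $t\mapsto-(W\delta_t*\nu)(n)$ has property $D$.
\item[iii] We have $\nabla W\delta_t\in\N_1$ for every chain $W$. If $W$ has order one, then $\nabla W\omega\in\N_1$ for every $\omega\geq 0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By induction and shifting it suffices to take $y=0$. We may assume that $\nu(0)>0$ and that $\nu$ has a negative term, since the other cases are trivial. Let $m$ be the last index with $\nu(m)>0$, and fix $0<a\leq\theta$. Lemma~\ref{lem2}, applied to $\Psi_s=K_s\nu$ for $0\leq s\leq a$, shows that $w=(K_a\nu)^+$ is a limit of sequences $W\nu^+$ with $W$ of order $a$. For $g=W\delta_t$ and $0\leq t\leq m<n$, (\ref{scale}) gives
$$g(n)\leq\Big(1-\frac{1-a}{n-t}\Big)g(n-1)\leq\Big(1-\frac{1-a}{n}\Big)g(n-1)=\frac{\kappa_a(n)}{\kappa_a(n-1)}g(n-1).$$
Thus $w/\kappa_a$ decreases on $n\geq m$. The sequence $K_a(\nu-T_0\nu)=K_a\nu-\nu(0)\kappa_a$ is nonnegative for $n\leq m$, and is positive exactly where $w/\kappa_a>\nu(0)$. Hence it has property $D$.

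(ii) For any sequence $u$ we have $K_\epsilon u*\nu=u*K_\epsilon\nu$ and
$$(T_yu*\nu)(n)=\big(u*(\nu-T_{n-y-1}\nu)\big)(n).$$
Moving the factors of $W$ across one at a time gives $(W\delta_t*\nu)(n)=\nu^*(n-t)$, where $\nu^*$ does not depend on $t$. By part (i) and the inclusion $K_\epsilon\N_\theta\subset\N_{\theta-\epsilon}$, the sequence $\nu^*$ has property $D$.

(iii) Let $\mathcal{V}_\theta$ be the set of $u\geq 0$ such that $K_{-b}u$ has property $D$ for $0\leq b\leq\min(\theta,1)$. Clearly $K_\epsilon\mathcal{V}_\theta\subset\mathcal{V}_{\theta+\epsilon}$. For $0\leq b\leq 1$ and $n\geq 1$ we have $\kappa_{-b}(n)\leq 0$. So $K_{-b}T_yu$ agrees with $K_{-b}u$ up to $y$ and is nonpositive afterwards, which gives $T_y\mathcal{V}_\theta\subset\mathcal{V}_\theta$. Since $\delta_t\in\mathcal{V}_1$ and $\omega\in\mathcal{V}_0$, both $W\delta_t$ and $W\omega$ lie in $\mathcal{V}_1$. Finally $\nabla\mathcal{V}_1\subset\N_1$.
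\end{proof}

\begin{proposition}
\label{prop1}
Let $W,\tilde W$ be chains of order one, and let $\omega,\tilde\omega\geq 0$ be supported on $[0,m]$ and $[0,\tilde m]$ respectively. Put $F=\nabla(W\omega*\tilde W\tilde\omega)$. Then $F^+$ decreases on $n\geq m+\tilde m$.
\end{proposition}

\begin{proof}
Fix $n>m+\tilde m$ with $F(n)>0$. We must show that $\nabla F(n)\leq 0$.

Let $B_j(t)=(V_j\delta_t*\nabla\tilde W\tilde\omega)(n)$. By Lemma~\ref{lem3}(ii)--(iii), $-B_j$ has property $D$. We first show that
\begin{equation}
\label{edge}
B_j(y_j+1)\geq 0,\quad j=1,\ldots,J.
\end{equation}
Put $\phi_j=\sum_t(W_j\omega)(t)B_j(t)$. Then $\phi_J=F(n)>0$, and $V_{j-1}=V_jT_{y_j+1}K_\epsilon$ gives
$$\phi_{j-1}=\phi_j+(K_\epsilon W_{j-1}\omega)(y_j+1)\,B_j(y_j+1).$$
If $\phi_j>0$, then $B_j(t)>0$ for some $t\leq y_j$. Hence $B_j(y_j+1)\geq 0$ and $\phi_{j-1}>0$. Downward induction proves (\ref{edge}).

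Next let $R_j(s)=(\tilde W\delta_s*\nabla v_j)(n)$. By Lemma~\ref{lem3} again, $-R_j$ has property $D$. By (\ref{edge}), $\sum_s\tilde\omega(s)R_j(s)=B_j(y_j+1)\geq 0$. For $t\leq m$ the weight $1/(n-t-s)$ is positive and increasing in $s\leq\tilde m$. Fact (c), with the order of $s$ reversed, yields
\begin{equation}
\label{weight}
\sum_{s\leq\tilde m}\frac{\tilde\omega(s)R_j(s)}{n-t-s}\geq 0,\quad t\leq m.
\end{equation}
Define $\tilde c_j$ and $\tilde R_j$ by exchanging the two chains. They satisfy the corresponding inequalities.

With $a=1$, (\ref{scale}) reads $(i-t)\nabla W\delta_t(i)=-\sum_jc_j(t)v_j(i)$. Splitting $n-t-s=(i-t)+(n-i-s)$ in the convolution sum, we get
$$(n-t-s)\big(\nabla W\delta_t*\nabla\tilde W\delta_s\big)(n)=-\sum_jc_j(t)R_j(s)-\sum_j\tilde c_j(s)\tilde R_j(t).$$
Multiply by $\omega(t)\tilde\omega(s)/(n-t-s)$ and sum over $t\leq m$ and $s\leq\tilde m$. The left side becomes $\nabla F(n)$. The right side is nonpositive by (\ref{weight}) and its counterpart.
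\end{proof}

Proposition~\ref{prop1} clearly extends to the pointwise limits supplied by Lemma~\ref{lem2}.

\begin{proof}[Proof of Theorem~\ref{thm3}]
Letting $a\to 0$ shows that $p_i$ is unimodal, with a mode $m_i$ say. For an integer $L\geq\max(-m_1,-m_2)$ put
$$\Psi_a(n)=(\kappa_a*\nabla p_i)(n-L),\quad n\geq 0,\quad 0\leq a\leq 1,$$
where the convolution is over $\mathbf{Z}$. These sequences have property $D$. The discarded terms, with $n<0$, are nonnegative, so $\Psi_{a+\epsilon}\geq K_\epsilon\Psi_a$. Lemma~\ref{lem2} gives $w_i\geq 0$ with
$$p_i(n-L)-p_i(-L-1)\leq w_i(n)\leq p_i(n-L).$$
Also $\Psi_0^+$ is supported on $[0,m_i+L]$. Apply Proposition~\ref{prop1} and let $L\to\infty$, using dominated convergence. With $F=\nabla(p_1*p_2)$, we find that $F^+$ decreases on $n\geq m_1+m_2$. By reflection, $F^-$ increases on $n\leq m_1+m_2+1$. Now use (d).
\end{proof}

To treat the real line we use the Poisson transform
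$$\Pi h(n)=\int_0^\infty h(x/N-L)\,\frac{e^{-x}x^n}{n!}\dd x,\quad n\geq 0.$$
Its kernel is TP$_2$, so it preserves property $D$. If $h$ vanishes on $(-\infty,-L)$ and is bounded by a polynomial, then generating functions show that
\begin{equation}
\label{comm}
\Pi(k_a*h)=N^{-a}K_a\Pi h.
\end{equation}
For a sequence $u$ define the step function $\bar u(x)=u(\lfloor N(x+L)\rfloor)$. Let $N\to\infty$, with $L=0$ or $L=\sqrt N$. Then $\overline{\Pi h}(x)\to h(x)$ at continuity points of a polynomially bounded $h$ (with $x>0$ if $L=0$). Indeed $\overline{\Pi h}(x)$ averages $h$ over a shifted gamma distribution whose mean tends to $x$ and whose central moments tend to zero.

\begin{proof}[Proof of Theorem~\ref{thm1}]
The main step is the following claim:
\begin{equation}
\label{claim}
\mbox{if $P_1$ and $P_2$ satisfy (ii), then $P_1*P_2$ is unimodal.}
\end{equation}
Convolution with a normal density preserves (ii), by fact (b). So we may assume that $P_i$ has been convolved with a normal density of small variance. Its density $f_i$ is then real analytic, and $f_i'$ is bounded and integrable. The functions $k_a*f_i'$ have property $D$ for $0<a<1$, and hence for $0\leq a\leq 1$. They are nonnegative to the left of the mode $m_i$ of $f_i$.

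Take $L=\sqrt N>-m_i$ and $\Psi_a=N^{a-1}\Pi(k_a*f_i')$. Discarding the nonnegative part of $k_a*f_i'$ to the left of $-L$ and using (\ref{comm}), we get $\Psi_{a+\epsilon}\geq K_\epsilon\Psi_a$. Moreover $\Psi_1=\Pi f_i$ and $K_1\Psi_0=\Pi f_i-f_i(-L)$. Lemma~\ref{lem2} gives $w_i\geq 0$ with
$$\Pi f_i-f_i(-L)\leq w_i\leq\Pi f_i.$$
Thus $\bar w_i\to f_i$ pointwise, $\bar w_i\leq\sup f_i$, and $\int\bar w_i\leq 1$. By Scheff\'{e}'s argument $\bar w_i\to f_i$ in $L^1$, and therefore $\bar w_1*\bar w_2\to f_1*f_2$ uniformly.

Choose $x_i>m_i$ with $f_i'(x_i)<0$; by analyticity $x_i$ can be arbitrarily close to $m_i$. For large $N$, $\Psi_0^+$ is supported on $[0,N(x_i+L)]$. The function $\bar w_1*\bar w_2$ is piecewise linear, with slope $\nabla(w_1*w_2)(n)$ on $(n/N-2L,(n+1)/N-2L)$. By Proposition~\ref{prop1}, on $[x_1+x_2,\infty)$ it is concave and increasing up to some point and decreasing afterwards. This shape passes to the limit. Hence the positive part of $(f_1*f_2)'$ decreases on $[m_1+m_2,\infty)$. By reflection its negative part increases on $(-\infty,m_1+m_2]$. Fact (d) now proves (\ref{claim}).

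The gamma density with shape $a$ and rate $\lambda$ is proportional to $e^{-\lambda x}k_a(x)$. Letting $\lambda\downarrow 0$ shows that (i) implies (ii). Together with (\ref{claim}), this shows that (ii) implies (iv). GH distributions belong to $\U$, so (iv) implies (iii). For a gamma variable $G$, the GH variables $\pm G+\sigma\sqrt GZ$ tend to $\pm G$ as $\sigma\downarrow 0$, so (iii) implies (i).

Finally let $P_1,P_2\in\U$, and let $Q,Q'$ range over gamma distributions and their reflections. Being self-decomposable, $Q*Q'$ lies in $\U$. By (iv), $P_1*Q*Q'$ is unimodal, and so $P_1*Q\in\U$. By (iv) again, $P_1*Q*P_2$ is unimodal, and so $P_1*P_2\in\U$. The maximality of $\U$ follows from (iii).
\end{proof}

For Theorem~\ref{thm2} we need the continuous form of Lemma~\ref{lem3}(i).

\begin{lemma}
\label{lem4}
Let $\nu$ be piecewise continuous, bounded by a polynomial, and zero on $(-\infty,0)$, and let $\theta\leq 1$. If $k_a*\nu$ has property $D$ for all $0\leq a\leq\theta$, then so does $k_a*(\nu1_{(z,\infty)})$, for every $z>0$.
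\end{lemma}

\begin{proof}
Take $L=0$. By (\ref{comm}), $\Pi\nu\in\N_\theta$. By Lemma~\ref{lem3}(i), $u=\Pi\nu-T_{\lfloor Nz\rfloor}\Pi\nu$ is also in $\N_\theta$. As $N\to\infty$, $\bar u\to\nu1_{(z,\infty)}$ locally in $L^1$. The measures $N^{-a}\sum_n\kappa_a(n)\delta_{n/N}$ converge vaguely to $k_a$, as their Laplace transforms show. Hence $N^{-a}\overline{K_au}$ converges to $k_a*(\nu1_{(z,\infty)})$ as a distribution, and (a) applies.
\end{proof}

For $0<b<1$ and a bounded function $u$ with bounded integrable derivative, write
$$\partial^bu(y)=(k_{1-b}*u')(y)=C_b\int_0^\infty\frac{u(y)-u(y-r)}{r^{1+b}}\dd r,\qquad C_b=\frac{b}{\Gamma(1-b)},$$
and let $\partial^0u=u$. By Theorem~\ref{thm1}, a density $u$ of this kind belongs to $\U$ iff $\partial^bu$ and $\partial^b\check u$ have property $D$ for all $0<b<1$.

\begin{proof}[Proof of Theorem~\ref{thm2}(i)]
For necessity take $\mu=0$, $\beta=1$ and let $\sigma\downarrow 0$. Conversely let $X\in\U$. Using affine maps and weak limits, we may assume $\mu=0$, $\sigma=1$ and $\beta=c>0$. We may also replace $X$ by $X+\eta(1+G)$, where $\eta>0$ is small and $G$ is an independent gamma variable of shape $3$. Then $X$ has a density $g$ vanishing on $(-\infty,\eta]$, with $g'$ bounded, continuous and integrable. The density of $Y$ is
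$$f(y)=\int_0^\infty g(t)p_t(y)\dd t,\qquad p_t(y)=\frac{1}{\sqrt{2\pi t}}\exp\left[-\frac{(y-ct)^2}{2t}\right].$$
Fix $0<b<1$. We show that $F\equiv\partial^bf$ and $\partial^b\check f$ have property $D$.

\medskip
{\it Step 1: the kernel.} With $x=(y-ct)/\sqrt t$ we have
$$H_0(y,t)\equiv\partial^bp_t(y)=t^{-b/2}p_t(y)\psi_b(x),\qquad\psi_b(x)=C_b\int_0^\infty\frac{1-e^{xr-r^2/2}}{r^{1+b}}\dd r.$$
The function $\psi_b$ is concave, strictly decreasing from $\infty$ to $-\infty$, and positive at zero. In particular $F>0$ on $(-\infty,0]$. Also $H_0(y,t)$ decays exponentially as $t\to\infty$, locally uniformly in $y$. For $0<a\leq b$,
\begin{equation}
\label{Ha}
H_a(y,t)\equiv\int_0^\infty k_a(r)H_0(y,t+r)\dd r=2^a\int_0^\infty k_a(r)e^{-2cr}\,\partial^{b-a}p_t(y+r)\dd r,
\end{equation}
because both integrals have two-sided Laplace transform $s^{b-a}(c-s/2)^{-a}e^{-ts(c-s/2)}$ in $y$, for $0<s<2c$.

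We claim that for $y>0$ and $0\leq a<b$ there is a number $z(y,a)>0$, strictly increasing in $y$, such that
\begin{equation}
\label{sign}
H_a(y,t)\ \mbox{has the sign of}\ t-z(y,a).
\end{equation}
This is clear for $a=0$. For $a>0$ put $\gamma=(y+ct)/\sqrt t$ and $\psi=\psi_{b-a}$. By (\ref{Ha}), $H_a(y,t)$ has the sign of $\Theta(x,\gamma)=E\psi(x+V)$, where $V$ has density $\rho(r)\propto r^{a-1}e^{-\gamma r-r^2/2}$ on $r>0$. For $\gamma>\max(x,0)$ we may differentiate under the integral, since $|\psi(u)|+|\psi'(u)|=O\big((1+|u|)e^{u^2/2}\big)$. This gives
$$\Theta_x=\int_0^\infty\psi'(x+r)\rho(r)\dd r,\qquad\Theta_\gamma=-{\rm Cov}\big(\psi(x+V),V\big)=-\int_0^\infty\psi'(x+r)\tau(r)\dd r,$$
where $\tau(r)=\int_r^\infty(u-EV)\rho(u)\dd u\geq 0$. Since $\rho(u)e^{u^2/2}$ decreases, we have $\tau(r)<\int_r^\infty u\rho(u)\dd u\leq\rho(r)$. Hence $0\leq\Theta_\gamma<-\Theta_x$.

It follows that $\Theta$ is strictly decreasing in $y/\sqrt t$ and strictly increasing in $c\sqrt t$. It is therefore strictly decreasing in $y$ and strictly increasing in $t$. For small $t$ we have $\Theta\leq\psi(x)<0$, and for large $t$ we have $\Theta\geq\Theta(x,1)>0$. This proves (\ref{sign}). Since $H_a(y,t)$ is continuous in $a\in[0,b]$ and $H_b>0$, the function $z(y,a)$ is continuous in $a\in[0,b)$ and tends to zero as $a\uparrow b$.

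\medskip
{\it Step 2: $F$ has property $D$.} Let $0<y_1<y_2$ and $F(y_2)>0$. We prove that
\begin{equation}
\label{comp}
e^{-cy_1}F(y_1)\geq e^{-cy_2}F(y_2).
\end{equation}
Write $z_i(a)=z(y_i,a)$. By Step 1 and uniform continuity, there are $b>a_0>\cdots>a_J=0$ with $z_2(a_0)<\eta$ and $z_1(a_j)<z_2(a_{j-1})$ for all $j\geq 1$. Define
$$\nu_0=k_{1-a_0}*g',\qquad\nu_j=(k_{a_{j-1}-a_j}*\nu_{j-1})1_{(z_2(a_j),\infty)},\qquad A_{ij}=\int_0^\infty\nu_j(t)H_{a_j}(y_i,t)\dd t.$$
Then $A_{i0}=F(y_i)$, and each $\nu_j$ vanishes to the left of $z_2(a_j)$. By Lemma~\ref{lem4} and induction, $k_a*\nu_j$ has property $D$ for $0\leq a\leq a_j$.

Suppose $A_{2,j-1}>0$. For $a_j\leq a\leq a_{j-1}$, the function $\chi_a=k_{a_{j-1}-a}*\nu_{j-1}$ has property $D$, and $\int\chi_a(t)H_a(y_i,t)\dd t=A_{i,j-1}$ by Fubini's theorem. Consider
$$\int_0^{z_2(a)}\chi_a^-\qquad\mbox{and}\qquad\int_{z_2(a)}^\infty\chi_a^+.$$
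At least one of these is positive by (\ref{sign}), and at most one by property $D$. Positivity of each is an open condition in $a$, because $z_2$ is continuous and $a\mapsto\chi_a$ is continuous locally in $L^1$. The first integral vanishes at $a=a_{j-1}$, so by connectedness it vanishes at $a=a_j$. Thus $\chi_{a_j}-\nu_j$ is nonnegative and supported in $[z_1(a_j),z_2(a_j)]$. By (\ref{sign}), $A_{1j}\leq A_{1,j-1}$ and $A_{2j}\geq A_{2,j-1}$. Induction gives
$$F(y_1)\geq A_{1J},\qquad A_{2J}\geq F(y_2).$$

For $t>z_2(0)$ and $y_1\leq y\leq y_2$ we have $H_0(y,t)>0$ and
$$\frac{\partial}{\partial y}\log H_0(y,t)=c-\frac yt+\frac{\psi_b'(x)}{\sqrt t\,\psi_b(x)}.$$
This is at most $c$. It increases in $t$, because $x$ decreases in $t$ and $\psi_b'/\psi_b$ is negative and decreasing where $\psi_b>0$. So $H_0(y_1,t)/H_0(y_2,t)$ decreases in $t>z_2(0)$ and is at least $e^{-c(y_2-y_1)}$. Fact (c) gives $A_{1J}\geq e^{-c(y_2-y_1)}A_{2J}$, which proves (\ref{comp}).

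Consequently $\{F>0\}=(-\infty,y_0)$ for some $0<y_0\leq\infty$, and $F'\leq cF$ on $(0,y_0)$.

\medskip
{\it Step 3: $\partial^b\check f$ on the positive half-line.} Since $\check f(y)=e^{-2cy}f(y)$, we have $e^{2cy}\partial^b\check f(y)=F(y)-S(y)$, where
$$S(y)=C_b\int_0^\infty\frac{e^{2cr}-1}{r^{1+b}}f(y-r)\dd r=\sum_{n\geq 1}d_n(k_{n-b}*f)(y)>0,\qquad d_n=\frac{C_b\Gamma(n-b)(2c)^n}{n!}.$$
Here $d_1=2cb$ and $c(1-b)\leq d_{n+1}/d_n\leq 2c$. Therefore
$$S'=d_1F+\sum_{n\geq 1}d_{n+1}k_{n-b}*f\geq 2cbF+c(1-b)S.$$
By Step 2, $(F-S)'\leq c(1-b)(F-S)$ on $(0,y_0)$, while $F-S<0$ on $[y_0,\infty)$. Hence if $\partial^b\check f(y)>0$ for some $y>0$, then $\partial^b\check f>0$ on $[0,y]$.

\medskip
{\it Step 4: $\partial^b\check f$ on the negative half-line.} For $y,q>0$ and $\zeta=\sqrt{c^2+2q}-c$, we have the standard formula $\int_0^\infty e^{-qt}p_t(y)\dd t=e^{-\zeta y}/(\zeta+c)$. The function
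$$t\mapsto\partial^b\check p_t(-y)=-\int_0^\infty k_{1-b}(r)p_t'(y+r)\dd r$$
therefore has this Laplace transform multiplied by $\zeta^b$. Now
$$\zeta^b=\Big(\frac qc\Big)^b\Big(\frac{2c}{\zeta+2c}\Big)^b,\qquad\Big(\frac{2c}{\zeta+2c}\Big)^b=\exp\left[-b\int_0^\infty(1-e^{-qt})\Pr(Z>c\sqrt t)\frac{{\rm d}t}{t}\right].$$
The second identity follows by differentiating the logarithm in $q$, since $\Pr(Z>c\sqrt t)=\int_0^\infty e^{-2cy}p_t(y)\dd y$ has Laplace transform $1/[(\zeta+c)(\zeta+2c)]$. It exhibits the Laplace transform of a self-decomposable variable $\Xi\geq 0$, which we take to be independent of $X$.

By uniqueness of Laplace transforms, $\int_0^t\partial^b\check p_s(-y)\dd s$ is $c^{-b}$ times the convolution in $t$ of $k_{1-b}$, the distribution of $\Xi$, and $p_t(y)$. Integrate this identity against $-g'(t)$. Writing $g_1$ for the density of $X-\Xi$, we get
$$\partial^b\check f(-y)=c^{-b}\int_0^\infty p_t(y)\,\partial^b\check g_1(-t)\dd t,\quad y>0.$$
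By Theorem~\ref{thm1}, $X-\Xi\in\U$, so $\partial^b\check g_1$ has property $D$. The kernel $p_t(y)$ is TP$_2$ on $t,y>0$, as used by Yu (2011). Hence the continuous function $\partial^b\check f$ has property $D$ on $(-\infty,0]$. By Step 3 it has property $D$ on $\mathbf{R}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}(ii)]
By approximation we may assume that $\log R$ is bounded and that $X$ has a smooth density $f$ with bounded integrable derivative. The density $f_R$ of $RX$ satisfies
$$\partial^bf_R(x)=E\big[R^{-1-b}(\partial^bf)(x/R)\big].$$
Since $\partial^bf$ has property $D$, it is either nonnegative on $(-\infty,0)$ or nonpositive on $(0,\infty)$, and $\partial^bf_R$ inherits that sign. On the other half-line, the formula is a convolution in $\log|x|$ with a log-concave function. That kernel is TP$_2$, so $\partial^bf_R$ has property $D$. The same argument applies to $-X$.
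\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}(iii)]
If $L_1$ is self-decomposable then so is every $L_t$, and hence $L_t\in\U$. Conversely, suppose the distribution $P_t$ of $L_t$ lies in $\U$ for all $t>0$, and let $\Lambda$ be the L\'{e}vy measure. For a smooth $\phi$ with compact support in $(0,\infty)$, put
$$\phi_b(x)=-\int_0^\infty k_{1-b}(r)\phi'(x+r)\dd r.$$
The distribution $(k_{1-b}*P_t)'$ has property $D$, and its value at $\phi$ is $E\phi_b(L_t)$.

As $b\downarrow 0$, $(\phi_b-\phi)/b$ converges uniformly to a bounded continuous function whose value at zero is $-\int\phi(r)\dd r/r$. For $x\geq 0$ this follows by expanding $k_{1-b}(r)$ in $b$. For $x\leq 0$ it follows from $\phi_b(x)=-C_b\int_0^\infty\phi(x+r)r^{-1-b}\dd r$. We also have $t^{-1}E\phi(L_t)\to\int\phi\dd\Lambda$ as $t\downarrow 0$ (Sato 1999, Corollary 8.9). Taking $b=\lambda t$ with $\lambda>0$ fixed, we obtain
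$$\lim_{t\downarrow 0}\frac1tE\phi_{\lambda t}(L_t)=\int\phi\dd\Lambda-\lambda\int\phi(x)\frac{{\rm d}x}{x}.$$
By (a), $\Lambda({\rm d}x)-\lambda\dd x/x$ has property $D$ on $(0,\infty)$ for every $\lambda>0$. Thus the ratio $\Lambda(I)/\int_I{\rm d}x/x$ for an open interval $I$ is at least the same ratio for any open interval to its right. This means that $\Lambda({\rm d}x)=\ell(x)\dd x/x$ on $(0,\infty)$ with $\ell$ decreasing. The same argument applies to $-L_t$, and so $L_1$ is self-decomposable.
\end{proof}

\end{document}
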